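# Soft Target Policies Break Error Averaging in Divergence-Regularized Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence regularization is known to average out the errors of a critic when the reference policy is the previous policy. Divergence-regularized multi-agent actor-critic (DMAC) instead uses a target policy whose parameters are a moving average with rate $\tau$. In this paper, we ask whether error averaging survives this change, and we show that it fails for every $\tau<1$. The soft update adds a hidden reward, equal to a Rényi divergence between target and actor. We determine the worst-case loss that this reward causes, up to a universal constant. Under bounded, centered, i.i.d. errors, the loss can be permanent, but only if the MDP has an exact tie. Without ties, the iteration converges almost surely to the optimal policy. However, on a three-state MDP with a constant action gap and ordinary sampling noise, it loses a constant fraction of the value range for exponentially many iterations in the horizon. The hard update $\tau=1$ needs only polynomially many. Changing one term of the critic's target removes the effect.

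## 1 Introduction

Penalizing the Kullback–Leibler (KL) divergence from a reference policy is a standard device in reinforcement learning (RL). One of its main theoretical justifications is *error averaging*. When the reference is the previous policy, the loss of regularized value iteration depends on the average of the critic's errors and not on their size (Azar et al., 2012; Vieillard et al., 2020). Centered noise is therefore harmless, even if it never decays.

DMAC (Su & Lu, 2022) uses a different reference. Its target policy follows the actor through a soft parameter update with rate $\tau$, and the log-ratio of actor to target enters the critic's regression target. Su and Lu argue that, with exact value functions, a moving-average target keeps the guarantees of the hard update. Since the soft update is itself an average, one might expect it to handle a noisy critic at least as well. We ask whether it does.

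It does not. Write $H=1/(1-\gamma)$ for the horizon and $\omega$ for the regularization coefficient. For the tabular form of DMAC we prove the following.

- **A tight error floor.** If action values at a state differ by at most $B$, the soft update adds at most $(1-\tau)H\min\{B,B^2/(8\omega)\}$ to the known error-averaging bound. Centered i.i.d. errors can attain this floor permanently, up to a factor $64/\gamma$ (Theorems 1 and 2).
- **Convergence without ties.** For almost every reward function, bounded centered i.i.d. errors do not prevent almost sure convergence to the optimal policy (Theorem 3).
- **Exponential slowdown.** For each fixed $\tau<1$ and $\omega>0$, this convergence can take $\exp(\Omega((1-\tau)H/\tau))$ iterations on a three-state MDP, even if the critic starts at $Q^*$ (Theorem 4).

The last result covers the values $\gamma=0.99$ and $\omega=\tau=0.01$ used in DMAC's StarCraft experiments. At any given iteration from $2$ to $10^{15}$, the actor then loses at least $20$ with probability at least $0.23$, although all rewards lie in $[-1,1]$.

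## 2 Related Work

**Error averaging.** Azar et al. (2012) proved error averaging for dynamic policy programming. Kozuno et al. (2019) and Vieillard et al. (2020) extended it, the latter within the mirror descent framework of Geist et al. (2019) and with linear dependence on $H$. Kozuno et al. (2022) showed that KL-entropy-regularized value iteration is nearly minimax optimal with a generative model. All these results take the previous policy as reference. Where they involve a moving average, it is an average of errors produced by an additional entropy term. Our Theorem 1 uses their summation argument, and at $\tau=1$ it is essentially Theorem 1 of Vieillard et al. (2020). What is new here concerns $\tau<1$.

**Moving-average references.** Such references also appear in Trust-PCL (Nachum et al., 2018) and in the training of language models (Ramé et al., 2024; Zhang & Ba, 2026). Zhang and Ba give a stability condition in a local quadratic model with a frozen gradient. Su and Lu analyze exact solutions of the regularized MDP. Their appendix averages probabilities, while their algorithm averages parameters, and we study the latter. We know of no earlier analysis of such a reference with a noisy bootstrapped critic.

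**Overestimation.** Maximizing over noisy estimates biases Q-learning upward (Thrun & Schwartz, 1993; van Hasselt, 2010). The effect found here has the same origin in convexity. The hard update cancels it over time, and the soft update cancels only part of it. Our convergence proof studies invariant measures on the faces of a simplex, as is done in stochastic persistence theory (Benaïm & Schreiber, 2019).

## 3 Preliminaries

**MDP.** We consider a finite MDP with kernel $P$, reward $r$, discount $\gamma\in(0,1)$ and at most $|A|$ actions per state. In a cooperative game, actions are joint actions. We write $\langle\mu,Q\rangle(s)=\sum_a\mu(a|s)Q(s,a)$ and use $\|\cdot\|$ for the maximum norm. The loss of a policy is $\operatorname{Loss}(\mu)=\|V^*-V^\mu\|$.

**Tabular DMAC.** Fix $\omega>0$ and $\tau\in(0,1]$. Starting from a critic $Q_0$ and a target $\rho_0$, which is uniform unless stated otherwise, we iterate

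$$
\begin{aligned}
\pi_k&=\rho_k\,e^{(Q_k-V_k)/\omega},\qquad V_k=\omega\log\langle\rho_k,e^{Q_k/\omega}\rangle,\\
Q_{k+1}&=r+\gamma PV_k+\epsilon_{k+1},\\
\rho_{k+1}&\propto\rho_k^{1-\tau}\pi_k^{\tau}.
\end{aligned}\tag{1}
$$

The first line is the exact improvement step of Su and Lu (their Lemma 2). The second is their critic update with an error $\epsilon_{k+1}$, because $Q_k-\omega\log(\pi_k/\rho_k)=V_k$ for every next action. Here the critic uses the same target against which the actor was computed. The third line is the soft update $\tilde\theta\leftarrow(1-\tau)\tilde\theta+\tau\theta$ for softmax policies.

For $\tau=1$, iteration (1) is mirror descent value iteration. If $Q_k$ is additive across agents and $\rho_k$ is a product, then $\pi_k$ and $\rho_{k+1}$ are also products. Our lower bounds need only one agent with a choice of action, so they hold for any team size.

**Sampled critic.** An important special case draws a fresh successor $s'\sim P(\cdot|s,a)$ for each pair and sets $Q_{k+1}(s,a)=r(s,a)+\gamma V_k(s')$. The errors are then martingale differences.

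## 4 Method

We first isolate the term that the soft update adds to the critic. We then bound its effect, show that the bound is tight, and find a condition under which the effect disappears. Finally, we remove the term. Proofs are in Appendix A.

### 4.1 Target Bonus

The target in (1) moves according to

$$
\rho_{k+1}=\rho_k\,e^{\tau(Q_k-U_k)/\omega},\qquad U_k=\frac{\omega}{\tau}\log\langle\rho_k,e^{\tau Q_k/\omega}\rangle. \tag{2}
$$

Thus the target is updated at temperature $\omega/\tau$, while the critic bootstraps at temperature $\omega$. We call $G_k=V_k-U_k$ the *target bonus*. Throughout, $B$ denotes a bound on $\max_aQ_k(s,a)-\min_aQ_k(s,a)$ for all $s$ and $k$.

**Lemma 1 (Target Bonus).** *We have*

$$
G_k=-\frac{\omega}{\tau}\log\sum_a\rho_k(a|\cdot)^{1-\tau}\pi_k(a|\cdot)^{\tau},\qquad 0\le G_k\le(1-\tau)\min\Big\{B,\frac{B^2}{8\omega}\Big\}.
$$

In other words, $G_k$ is $\omega$ times the Rényi divergence of order $1-\tau$ between target and actor. Noise makes these two policies disagree, and the critic counts the disagreement as reward.

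### 4.2 Error Propagation

Define the sums

$$
\Psi_K=\sum_{k<K}Q_k,\qquad F_K=\sum_{k<K}U_k,\qquad N_K=\sum_{k<K}G_k,\qquad E_K=\sum_{k=1}^{K}\epsilon_k,
$$

and let $R_K=E_K+Q_0-Q_K$.

**Lemma 2 (Summed Bellman Equation).** *Let $\rho_0$ be any positive policy, and let $c_0=\frac{\omega}{\tau}\log(1/\min\rho_0)$. Then*

$$
\rho_K=\rho_0\,e^{\tau(\Psi_K-F_K)/\omega},\qquad \Psi_K=Kr+\gamma P(F_K+N_K)+R_K, \tag{3}
$$

$$
\|\Psi_K-KQ^*\|\le H(\|R_K\|+\|N_K\|+c_0),\qquad F_K\ge KV^*-H(\|R_K\|+c_0). \tag{4}
$$

The errors enter (3) through $E_K$, where they can cancel. They also enter through $N_K$, a sum of nonnegative terms.

**Theorem 1 (Error Propagation).** *For $K\ge1$ and $\mu\in\{\pi_K,\rho_K\}$,*

$$
\operatorname{Loss}(\mu)\le\frac{H}{K}\Big(2\|R_K\|+\frac{\omega\log|A|+B}{\tau}\Big)+\frac{H\|N_K\|}{K}.
$$

*The last term is at most $(1-\tau)H\min\{B,B^2/(8\omega)\}$.*

For bounded centered errors, the first term tends to zero almost surely. With an exact critic, the last term also vanishes.

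**Proposition 1.** *If all errors are zero, then $\sum_k\|G_k\|<\infty$ for every $Q_0$ and every positive $\rho_0$.*

So an exact analysis cannot detect the bonus, and the loss is then $O(1/K)$ for every $\tau$. With noise, the last term of Theorem 1 is unavoidable.

**Theorem 2 (Tightness).** *For all $\gamma,\tau\in(0,1)$ and $\omega,B>0$, there are a five-state MDP with at most two actions per state and a sequence of bounded, centered, i.i.d. error vectors with the following property. From $Q_0=0$, the action values at each state differ by at most $B$, and almost surely*

$$
\lim_{K\to\infty}\operatorname{Loss}(\pi_K)=\lim_{K\to\infty}\operatorname{Loss}(\rho_K)\ge\frac{\gamma}{64}(1-\tau)H\min\Big\{B,\frac{B^2}{8\omega}\Big\}.
$$

The bias bound $\omega H\log|A|$ of Su and Lu favors a small $\omega$. Theorem 2 shows that noise favors a large one. For fixed $B$, the floor disappears only as $\tau\to1$ or $\omega\to\infty$.

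### 4.3 Convergence

The MDP of Theorem 2 has two actions of equal value, and the target never chooses between them. This is necessary for a permanent loss. We say that an MDP has *no ties* if $Q^\mu(s,a)\ne V^\mu(s)$ for every deterministic policy $\mu$ and every $a\ne\mu(s)$. For fixed $P$ and $\gamma$, this excludes only finitely many hyperplanes of reward functions.

**Theorem 3 (Convergence without Ties).** *Suppose that the MDP has no ties and that the error vectors are bounded, centered and i.i.d. Then, for all $\omega>0$, $\tau\in(0,1]$ and $Q_0$, both $\pi_K$ and $\rho_K$ converge almost surely to the optimal policy.*

The noise may be arbitrarily large, and its coordinates may be dependent. The proof relies on rare stretches in which the noise hardly changes, so it gives no useful rate. Section 5 shows that no polynomial rate exists.

### 4.4 Corrected Critic

By (2), the bonus can be removed without changing the formulas for the actor or the target. Replace the critic's regression target by

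$$
y=r(s,a)+\gamma\Big(Q_k(s',a')-\frac{\omega}{\tau}\log\frac{\rho_{k+1}(a'|s')}{\rho_k(a'|s')}\Big). \tag{5}
$$

The bracket equals $U_k(s')$ for every $a'$, so the next action can still be arbitrary. For product policies, the log-ratio is still a sum over agents.

**Corollary 1.** *With the regression target (5), Theorem 1 holds without its last term.*

The targets now follow mirror descent value iteration at temperature $\omega/\tau$. The correction therefore reduces the method to a known algorithm.

## 5 Sampled Critic

We now show that the bonus is harmful under ordinary sampling noise, and we then compare the soft and hard updates.

### 5.1 A Didactic Example

The MDP has a state $s$ and two absorbing states, which pay $+1$ and $-1$ per step. There are two actions at $s$:

- *go* pays $0$ and moves to each absorbing state with probability $1/2$;
- *wait* pays $-1/2$ and stays at $s$.

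Going is optimal, with action gap $1/2$. Waiting forever loses $H/2$. We run (1) with the sampled critic, starting from $Q_0=Q^*$.

**Theorem 4 (Exponential Slowdown).** *Let $\tau\in(0,1)$, and suppose that*

$$
H\ge\frac{90}{1-\tau},\qquad \omega\le\frac{\gamma\tau(1-\tau)H}{20\log H}.
$$

*Put $q=\exp\big(-\frac1{32}\big\lfloor\frac{(1-\tau)H}{8\tau}\big\rfloor\big)$.*

*(a) For every $K\ge2$, we have $\Pr(\operatorname{Loss}(\pi_K)\ge H/5)\ge\frac14-Kq$.*

*(b) For every integer $K\ge H$,*

$$
\frac1K\sum_{k=1}^K\Pr\big(\operatorname{Loss}(\rho_k)\ge H/5\big)\ge1-\frac{3600}{(1-\tau)H}-Kq.
$$

For fixed $\tau$ and $\omega$, the hypotheses hold for all large $H$. Part (b) shows that the failure is more than a fluctuation of the actor. The slowly moving target itself waits at almost every iteration of an exponentially long period.

The mechanism is as follows. When the policy goes, the estimated value of *wait* is a delayed copy of the noisy value of *go*. Their differences nearly cancel over time, so the noise barely moves the target. The actor, however, reacts to each difference, and the resulting bonus is credited to *wait*. This pushes the target back toward waiting. To escape, the iteration needs a long run of samples with few sign changes.

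### 5.2 Comparison with the Hard Update

In this example $\|Q_k\|\le H$ and $\mathbb E\|E_K\|\le H\sqrt K$. For $\tau=1$, Theorem 1 therefore gives

$$
\mathbb E\operatorname{Loss}(\pi_K)\le\frac{2H^2}{\sqrt K}+\frac{H(6H+\omega)}{K}.
$$

The corrected critic satisfies the same bound with the second term divided by $\tau$.

Take $\gamma=0.99$ and $\omega=0.01$. The hard update then has expected loss below $1$ after $10^9$ iterations. For $\tau=0.01$, the hypotheses of Theorem 4 hold with $q<2\cdot10^{-17}$, which gives the figures in the introduction. The example has no ties and its errors are i.i.d., so by Theorem 3 the soft update does converge in the end.

## 6 Conclusion

A soft target policy rewards disagreement between actor and target. This destroys error averaging for every $\tau<1$, with a tight error floor in the worst case and an exponential delay under plain sampling noise. Bootstrapping at the target's own temperature restores the averaging. Our results concern the tabular iteration with an exact actor, and we make no claim about the size of the effect in deep networks. We also leave open whether Theorem 3 extends to every sampled critic, whose errors need not be i.i.d.

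## References

Azar, M. G., Gómez, V., and Kappen, H. J. Dynamic policy programming. *Journal of Machine Learning Research*, 13, 2012.

Benaïm, M. and Schreiber, S. J. Persistence and extinction for stochastic ecological models with internal and external variables. *Journal of Mathematical Biology*, 79, 2019.

Breiman, L. The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics*, 31, 1960.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. In *ICML*, 2019.

Kozuno, T., Uchibe, E., and Doya, K. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. In *AISTATS*, 2019.

Kozuno, T., Yang, W., Vieillard, N., et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

Nachum, O., Norouzi, M., Xu, K., and Schuurmans, D. Trust-PCL: An off-policy trust region method for continuous control. In *ICLR*, 2018.

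Ramé, A., et al. WARP: On the benefits of weight averaged rewarded policies. arXiv:2406.16768, 2024.

Su, K. and Lu, Z. Divergence-regularized multi-agent actor-critic. In *ICML*, 2022. arXiv:2110.00304.

Thrun, S. and Schwartz, A. Issues in using function approximation for reinforcement learning. In *Connectionist Models Summer School*, 1993.

van Hasselt, H. Double Q-learning. In *NeurIPS*, 2010.

Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. Leverage the average: An analysis of KL regularization in reinforcement learning. In *NeurIPS*, 2020.

Zhang, L. and Ba, J. EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and top-k KL. arXiv:2602.04417, 2026.

## A Proofs

### A.1 Lemma 1

*Proof.* Fix a state and drop the index $k$. The identity follows from

$$
\sum_a\rho^{1-\tau}\pi^\tau=\langle\rho,e^{\tau(Q-V)/\omega}\rangle=e^{\tau(U-V)/\omega}.
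$$

Let $\Lambda(t)=\log\langle\rho,e^{tQ}\rangle$. Its second derivative is a variance of $Q$, so it lies in $[0,B^2/4]$. Hence

$$
\frac{d}{dt}\frac{\Lambda(t)}{t}=\frac1{t^2}\int_0^tu\,\Lambda''(u)\,du\in[0,B^2/8].
$$

Integrating from $\tau/\omega$ to $1/\omega$ gives $0\le G\le(1-\tau)B^2/(8\omega)$.

Next, $e^{Q/\omega}\le e^{\tau Q/\omega}e^{(1-\tau)\max Q/\omega}$ gives $V\le\tau U+(1-\tau)\max Q$. Since $U\ge\min Q$, we obtain $G\le(1-\tau)B$. ∎

### A.2 Lemma 2

*Proof.* Multiplying (2) over $k<K$ gives the first identity in (3). Summing the critic update and using $V_k=U_k+G_k$ gives the second.

Since $\rho_K$ is a probability distribution, the first identity implies

$$
\max_a\Psi_K-c_0\le F_K\le\max_a\Psi_K.
$$

So the Bellman residual of $\Psi_K/K$ is at most $(\|R_K\|+\|N_K\|+c_0)/K$. The Bellman operator is a $\gamma$-contraction, which gives the first bound in (4).

As $N_K\ge0$, we also have $F_K\ge\max_a(Kr+\gamma PF_K)-\|R_K\|-c_0$. Iterating this inequality gives the second bound. ∎

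### A.3 Theorem 1 and Corollary 1

*Proof.* By (3),

$$
\langle\mu,\Psi_K\rangle-F_K=\frac{\omega}{\tau}\big(D_{\rm KL}(\mu\|\rho_0)-D_{\rm KL}(\mu\|\rho_K)\big).
$$

The last divergence is zero for $\mu=\rho_K$. For $\mu=\pi_K$ it is at most $B/\omega$, because $\log(\pi_K/\rho_K)=(Q_K-V_K)/\omega$. In both cases, (3) yields

$$
F_K\le\langle\mu,Kr+\gamma PF_K\rangle+\|R_K\|+\|N_K\|+B/\tau.
$$

Iterating, we get $F_K\le KV^\mu+H(\|R_K\|+\|N_K\|+B/\tau)$. Compare this with the second bound in (4), where $c_0\le\frac\omega\tau\log|A|$. This gives the stated inequality, and Lemma 1 bounds its last term.

With the regression target (5), the critic update is $Q_{k+1}=r+\gamma PU_k+\epsilon_{k+1}$. Then (3) holds with $N_K=0$, and the rest of the argument is unchanged. ∎

### A.4 Proposition 1

*Proof.* Since $V_k\le\max_aQ_k$, induction gives $V_k\le V^*+\gamma^k\|Q_0-Q^*\|$. Therefore

$$
F_K+N_K\le KV^*+H\|Q_0-Q^*\|.
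$$

The sequence $Q_K$ is bounded, so $R_K$ is bounded. The second bound in (4) now shows that $N_K$ is bounded above. Its terms are nonnegative and there are finitely many states, so the claim follows. ∎

### A.5 Theorem 2

We first record (1) at a state with two actions. Put

$$
z=\omega\log\frac{\rho(1)}{\rho(2)},\qquad d=Q(1)-Q(2),\qquad f(z)=\omega\log(1+e^{z/\omega}).
$$

Then

$$
V=Q(2)+f(z+d)-f(z),\qquad U=Q(2)+\frac{f(z+\tau d)-f(z)}{\tau}. \tag{6}
$$

The actor has log-odds $(z+d)/\omega$, and the next value of $z$ is $z+\tau d$.

*Proof of Theorem 2.* Let $m=B/2$ and $\psi(z)=\omega\log\cosh(z/(2\omega))$. Set

$$
D=\psi((2-\tau)m)-\psi(\tau m),\qquad \Delta=\gamma D/4.
$$

The function $\psi$ is even, convex and $\frac12$-Lipschitz. Hence $D\le m$, and

$$
D\ge(1-\tau)\,m\,\psi'(m)=\frac{(1-\tau)B}{4}\tanh\frac{B}{4\omega}>0. \tag{7}
$$

*The MDP.* The states are $s,u,v,y_1,y_2$, and transitions are deterministic.

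- At $s$, action *risky* leads to $u$ and action *safe* leads to $v$.
- At $u$, action $i\in\{1,2\}$ leads to $y_i$.
- State $v$ leads to $y_1$, and both $y_1$ and $y_2$ lead to $s$.

Action *safe* pays $\Delta$, and all other rewards are zero. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and put $\xi_0=0$. The only nonzero errors are $\epsilon_k(u,1)=m\xi_k$ and $\epsilon_k(y_2)=m\xi_k/\gamma$.

*A permanent bonus at $u$.* We have $V_k(y_2)=V_k(y_1)+m\xi_k/\gamma$ for all $k\ge0$. So, for $k\ge1$,

$$
Q_k(u,1)=V_k(v)+m\xi_k,\qquad Q_k(u,2)=V_k(v)+m\xi_{k-1}.
$$

The differences telescope, which gives $z_k=\tau m\xi_{k-1}$ at $u$. Since $f(z)=z/2+\psi(z)+\omega\log2$, equation (6) gives, for $k\ge2$,

$$
W_k:=V_k(u)-V_k(v)=\frac m2(\xi_k+\xi_{k-1})+D\,\mathbf 1\{\xi_k\ne\xi_{k-1}\}.
$$

The running average of $W_k$ thus tends to $D/2$ almost surely.

*The decision at $s$.* We have

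$$
Q_{k+1}(s,\text{risky})-Q_{k+1}(s,\text{safe})=\gamma W_k-\Delta.
$$

The running average of this difference tends to $\gamma D/4>0$. Hence the log-odds of *risky* tend to infinity, under both $\rho_k$ and $\pi_k$. Since $V_k(u)$ lies between the two action values at $u$, we have $|W_k|\le m$. So action values differ by at most $2m=B$ at both $s$ and $u$.

The choice at $u$ does not affect the true return. The loss therefore tends to $\Delta/(1-\gamma^3)\ge\gamma DH/12$. Now apply (7) and the inequality $\tanh x\ge\frac34\min\{x,1\}$. ∎

### A.6 Theorem 3

*Proof.* Let $\Xi$ be the compact support of the error law. Put

$$
C=\max\Big\{\|Q_0\|,\ H\big(\|r\|+\max_{e\in\Xi}\|e\|\big)\Big\}.
$$

The pairs $(\rho_k,Q_k)$ form a Markov chain on the compact set $X$ of all policies $\rho$ and all $Q$ with $\|Q\|\le C$. The update and the bonus $G$ are continuous on $X$, including at policies with zero entries.

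The support of $\rho$ never changes. So $X$ is a finite union of invariant pieces $X_\sigma$, one for each support $\sigma$. On $X_\sigma$, the chain runs (1) from a positive target in the MDP restricted to $\sigma$. That MDP has no ties, so it has a unique optimal policy $\pi^\sigma$, and all other actions have a positive gap.

Call a piece *trivial* if its policies are deterministic. The bonus is zero on trivial pieces.

**Step 1: constant errors produce little bonus.** Fix $e\in\Xi$ and $\eta>0$. We claim that there is a constant $L$ such that, from every point of $X$ and for all $K$, the run with constant error $e$ satisfies

$$
\sum_{k<K}\|G_k\|\le\eta K+L.
$$

This run is the error-free run with reward $r+e$. By Proposition 1, each $x\in X$ has a time $K_x\ge1$ with $\sum_{k<K_x}\|G_k\|<\eta K_x$. By continuity, the same inequality holds on a neighborhood of $x$. Cover $X$ by finitely many such neighborhoods, and let $\bar K$ be the largest of their times.

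Any run now splits into consecutive blocks with average bonus below $\eta$, followed by a remainder of length at most $\bar K$. Since $\|G\|\le2C$, the claim holds with $L=2C\bar K$.

**Step 2: from any point of a nontrivial piece $X_\sigma$, we have $\rho_k\to\pi^\sigma$ with positive probability.** Work in the restricted MDP, and let $\Delta>0$ be its smallest action gap. Put $\eta=\Delta/(8H)$, and define the lead

$$
\ell(\rho)=\frac\omega\tau\min_{s,\ a\ne\pi^\sigma(s)}\log\frac{\rho(\pi^\sigma(s)|s)}{\rho(a|s)}.
$$

By (3),

$$
\ell(\rho_K)\ge\ell(\rho_0)+K\Delta-2\|\Psi_K-KQ^*\|. \tag{8}
$$

*Reaching a large lead.* The errors are centered, so $0=\sum_ip_ie_i$ for a finite convex combination of points $e_i\in\Xi$. Apply $e_1$ for $\lfloor p_1t\rfloor$ steps, then $e_2$ for $\lfloor p_2t\rfloor$ steps, and so on. Let $K$ be the total number of steps.

As $t\to\infty$, we have $R_K=O(1)$, and Step 1 gives $\|N_K\|\le\eta K+O(1)$. By (4) and (8), $\ell(\rho_K)\ge\frac34K\Delta-O(1)$. The lead depends continuously on the errors, and each $e_i$ lies in their support. So any prescribed lead is exceeded with positive probability.

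*Keeping the lead.* Choose $L_0$ such that $\ell(\rho)\ge L_0$ implies $\|V-\langle\pi^\sigma,Q\rangle\|\le\eta$ whenever $\|Q\|\le C$. Suppose that $\ell(\rho_k)\ge L_0$ for all $k<K$. Summing the critic update gives

$$
\|\Psi_K-Kr-\gamma P\langle\pi^\sigma,\Psi_K\rangle\|\le\|E_K\|+2C+\eta K.
$$

It follows that $\|\Psi_K-KQ^*\|\le H(\|E_K\|+2C+\eta K)$.

By the strong law of large numbers, there is a constant $L_1$ such that, with probability at least $1/2$,

$$
2H\|E_K\|+4HC\le L_1+K\Delta/2\quad\text{for all }K.
$$

On this event, if $\ell(\rho_0)\ge L_0+L_1$, then (8) and induction give $\ell(\rho_K)\ge L_0+K\Delta/4$ for all $K$. Together with the Markov property, this proves Step 2.

**Step 3: invariant measures live on trivial pieces.** Suppose that an invariant probability measure gives positive mass to a nontrivial piece $X_\sigma$. It then gives positive mass to a compact set $Z\subset X_\sigma$. By Poincaré recurrence, the stationary chain started in $Z$ almost surely returns to $Z$ infinitely often.

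However, the policies in $Z$ stay a positive distance from the deterministic policy $\pi^\sigma$. This contradicts Step 2.

**Step 4: conclusion.** For a Feller chain on a compact space, almost surely every weak limit point of the empirical measures is invariant (compare Breiman, 1960). To see this, write $x_k=(\rho_k,Q_k)$. Apply the martingale strong law to $\varphi(x_{k+1})-\mathbb E[\varphi(x_{k+1})\mid x_k]$, for $\varphi$ in a countable dense set of continuous functions.

By Step 3, the continuous function $\|G\|$ integrates to zero under every such limit point. Hence $N_K/K\to0$ almost surely. Also $R_K/K\to0$, so (4) gives $\Psi_K/K\to Q^*$. By (3), $\rho_K$ tends to the optimal policy. The ratio $\pi_K/\rho_K$ is bounded, so $\pi_K$ has the same limit. ∎

### A.7 Theorem 4

**Normalization.** The absorbing states keep their exact values $\pm H$. Hence $Q_k(s,\text{go})=\gamma H\xi_k$, where $\xi_0=0$ and $\xi_1,\xi_2,\dots$ are independent uniform signs. Divide all values by $\gamma H$, and put

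$$
h=\frac1H,\qquad\beta=1-\tau,\qquad\nu=\frac{\omega}{\gamma H},\qquad\delta=\frac{h}{2\gamma}\le h.
$$

The hypotheses give $h\le\beta/90$ and $\nu\le\tau\beta/(20\log H)\le\tau\beta/80$.

Let $w_k$, $v_k$ and $g_k$ be the normalized values of $Q_k(s,\text{wait})$, $V_k(s)$ and $G_k(s)$. Let

$$
z_k=\nu\log\frac{\rho_k(\text{wait}|s)}{\rho_k(\text{go}|s)},\qquad d_k=w_k-\xi_k.
$$

From now on $f(z)=\nu\log(1+e^{z/\nu})$, so that $z^+\le f(z)\le z^++\nu$. By (6),

$$
\begin{gathered}
v_k=\xi_k+f(z_k+d_k)-f(z_k),\qquad w_{k+1}=\gamma v_k-\delta,\qquad z_{k+1}=z_k+\tau d_k,\\
g_k=f(z_k+d_k)+\tfrac\beta\tau f(z_k)-\tfrac1\tau f(z_k+\tau d_k)\ge0.
\end{gathered}\tag{9}
$$

We start from $z_0=0$ and $w_0=-\delta$. Since $v_k$ lies between $w_k$ and $\xi_k$, induction gives $|w_k|\le1$. In particular, $|z_{k+1}-z_k|\le2\tau$. Both $z_k$ and $w_k$ are determined by $\xi_1,\dots,\xi_{k-1}$.

**A slowly falling quantity.** The function $\phi(z)=z-\gamma f(z)$ is increasing. It satisfies $\phi(z)\le\min\{z,hz^+\}$ and $\phi(0)\ge-\nu$. Define

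$$
Y_k=\phi(z_k)+\tau w_k.
$$

By (9), $f(z_{k+1})-f(z_k)=\tau(v_k-g_k-\xi_k)$. Substituting this gives

$$
Y_{k+1}-Y_k=\tau(\gamma g_k-\delta-h\xi_k)\ge\tau(\gamma g_k-2h). \tag{10}
$$

Thus $Y$ falls by at most $2\tau h$ per step. Also $Y_0\ge-\nu-\tau h\ge-\tau$.

**Lemma 3.** *Suppose that $Y_k\ge-1-\beta/2$ and $(\xi_k,\xi_{k+1})=(1,-1)$. Then $z_{k+1}+d_{k+1}\ge0.45\beta$. If, in addition, $z_k\le\tau/20$ and $Y_k\le\tau/2$, then $g_{k+1}\ge0.4\beta$.*

*Proof.* Since $\xi_k=1$, we have

$$
z_{k+1}=Y_k-\tau+\gamma f(z_k),\qquad v_k\ge1-f(z_k).
$$

Since $\xi_{k+1}=-1$, we have $d_{k+1}=\gamma v_k-\delta+1\ge2-2h-\gamma f(z_k)$. Adding, we obtain

$$
z_{k+1}+d_{k+1}\ge Y_k+2-\tau-2h\ge\beta/2-2h\ge0.45\beta.
$$

Under the additional assumptions, $z_{k+1}\le-\tau/2+\tau/20+\nu\le-0.43\tau$. Write $z=z_{k+1}$ and $d=d_{k+1}$. By (9),

$$
\begin{aligned}
g_{k+1}&\ge z+d-\frac{(z+\tau d)^++\nu}{\tau}\\
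&=\min\Big\{z+d,\frac{\beta|z|}{\tau}\Big\}-\frac\nu\tau\ \ge\ 0.43\beta-\frac{\beta}{80}\ \ge\ 0.4\beta.\qquad∎
\end{aligned}
$$

**Lemma 4.** *Let $T$ be the first time at which $Y_k<-1-\beta/2$. Then $\Pr(T\le K)\le Kq$.*

*Proof.* Put $n=\lfloor\beta H/(8\tau)\rfloor$, and suppose that $T=t$. By (10), for $0\le i\le\min\{2n,t\}$,

$$
Y_{t-i}\le Y_t+4\tau hn<-1.
$$

Since $Y_0>-1$, this forces $t>2n$. For $t-2n\le k<t$, we therefore have $-1-\beta/2\le Y_k<-1$. At these times $\phi(z_k)\le Y_k+\tau<-\beta\le\phi(0)$, so $z_k<0$.

Split these $2n$ times into $n$ consecutive pairs. Let $S_t$ count the pairs whose signs are $(1,-1)$. Lemma 3 and (10) give

$$
0>Y_t-Y_{t-2n}\ge\tau(0.4\gamma\beta S_t-4hn).
$$

Hence $S_t<n/(9\gamma)\le n/8$.

For each fixed $t>2n$, the variable $S_t$ is binomial with parameters $n$ and $1/4$. Hoeffding's inequality gives $\Pr(T=t)\le\Pr(S_t\le n/8)\le e^{-n/32}=q$. Sum over $t\le K$. ∎

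*Proof of Theorem 4.* A policy that goes with probability $p$ has loss

$$
\frac{(1-p)/2}{1-\gamma(1-p)}.
$$

If $p\le h$, this is at least $\gamma H/(2+2\gamma)\ge H/5$.

**Part (a).** Suppose that $T>K$ and $(\xi_{K-1},\xi_K)=(1,-1)$. By Lemma 3, $\pi_K(\text{go}|s)\le e^{-0.45\beta/\nu}\le h$. By Lemma 4, this event has probability at least $1/4-Kq$.

**Part (b).** If $z_k>\tau/20$, then $\rho_k(\text{go}|s)\le e^{-\tau/(20\nu)}\le h$. It therefore suffices to bound the expected number of times $k\in\{1,\dots,K\}$ with $z_k\le\tau/20$. We sort these times into three types.

*Type 1: $Y_k<-1-\beta/2$.* Such a time exists only if $T\le K$. Their expected number is at most $K^2q$.

*Type 2: $-1-\beta/2\le Y_k\le\tau/2$.* We have $Y_{K+2}\le hz_{K+2}^++\tau\le2\tau h(K+2)+\tau$. Summing (10), and using $Y_0\ge-\tau$ and $hK\ge1$, gives

$$
\gamma\sum_{k=0}^{K+1}g_k\le4h(K+2)+2\le7hK.
$$

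Whether $k$ has type 2 is independent of $(\xi_k,\xi_{k+1})$. So Lemma 3 gives $\mathbb E\,g_{k+1}\ge0.1\beta\Pr(k\text{ has type 2})$. The expected number of these times is at most $70hK/(\gamma\beta)\le71hK/\beta$.

*Type 3: $Y_k>\tau/2$.* At such a time, $z_k\ge\phi(z_k)=Y_k-\tau w_k>-\tau/2$. Let $M=\lfloor H/20\rfloor$, which is at least $H/25$ because $H\ge90$. For $0\le i\le M$,

$$
Y_{k+i}\ge\tau/2-2\tau hi\ge0.4\tau,\qquad \phi(z_{k+i})\le h(\tau/20+2\tau i)\le0.15\tau.
$$

Hence $w_{k+i}\ge1/4$ throughout this range, and

$$
z_{k+i}\ge\tau\Big(-\frac12+\frac i4-\sum_{j<i}\xi_{k+j}\Big).
$$

For $5\le i\le M$, the inequality $z_{k+i}\le\tau/20$ therefore requires $\sum_{j<i}\xi_{k+j}\ge i/8$. Conditionally on $\xi_1,\dots,\xi_{k-1}$, Hoeffding's inequality bounds the probability of this by $e^{-i/128}$. So the expected number of $i\in\{0,\dots,M\}$ with $z_{k+i}\le\tau/20$ is at most $5+128=133$.

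Cut $\{1,\dots,K\}$ into at most $K/M+1\le26hK$ blocks of length at most $M$. Apply the last estimate at the first type 3 time of each block. The expected number of type 3 times is then at most $3458hK$.

Adding the three counts and dividing by $K$ gives at most

$$
Kq+\Big(\frac{71}{\beta}+3458\Big)h\le Kq+\frac{3600}{\beta H},
$$

which proves (b). ∎
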